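# Generalized splitting at polylogarithmic cost for semialgebraic rare events in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of $\ell=\mathbb P(S(\mathbf X)\ge\gamma)$ as $\ell\to0$, where $S$ is fixed and $\mathbf X$ has a density bounded above and away from zero on a cube of fixed dimension. Generalized splitting with Gibbs or Hit-and-Run moves can need a power of $1/\ell$ samples, even when $S$ is a polynomial in two variables. We describe a pilot algorithm that learns other moves from pass/fail evaluations at the intermediate levels. For every semialgebraic $S$ and geometrically spaced levels, splitting with these moves is close in total variation to splitting with independent conditional samples, at a cost polynomial in $\log(1/\ell)$ and in the sample size. The pilot also gives an unbiased estimator with relative error $\varepsilon$ at expected cost $\varepsilon^{-2}(\log(1/\ell))^{O(1)}$. For analytic $S$, and continuous semialgebraic combinations of analytic functions, the cost is $O(\varepsilon^{-2}\ell^{-\eta})$ for every $\eta>0$. No mixing, connectedness or nondegeneracy condition is needed. Costs are counted in a real-number model, and the constants and tuning parameters depend on the problem but not on $\gamma$.

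**Keywords** Generalized splitting · Rare-event probability estimation · Logarithmic efficiency · Adaptive importance sampling · Semialgebraic sets · Resolution of singularities

## 1 Introduction

The splitting method of Kahn and Harris (1951) reaches a rare event through a nested sequence of less rare ones. Botev and Kroese (2012) carried it over to static probabilities

$$\ell=\ell(\gamma)=\mathbb P(S(\mathbf X)\ge\gamma),\qquad \mathbf X\sim f,$$

by running an artificial Markov chain on each level set of $S$. Their generalized splitting (GS) estimator is unbiased whether or not these chains mix. They reported good results on a density with two separated humps and on the curved valley of the Rosenbrock function. Unbiasedness says nothing about cost, however. It is natural to ask whether splitting can be made efficient on all problems of this algebraic kind, however disconnected, thin or singular their level sets are.

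Existing guarantees assume some form of mixing. Guyader et al. (2011) take the conditional samples to be independent. Marion et al. (2023) and Le Fay et al. (2026) require a bound on a mixing time or spectral gap. Results for multimodal targets require mixing within modes and control of the mode weights (Paulin et al. 2019; Mathews and Schmidler 2024). For nondegenerate potential wells, Han et al. (2025) obtain a cost polynomial in the inverse temperature. The bounds of Botev and L'Ecuyer (2020) need no mixing assumption, but they involve moments of the GS population whose growth as $\ell\to0$ is not controlled.

We show that in fixed dimension the question has a positive answer, provided that the moves are learned in a suitable way. Throughout, $f$ is a density on $[0,1]^d$ that is bounded above and away from zero, and $S$ is a fixed function of one of two types.

- *Semialgebraic type.* The graph of $S$ is a finite Boolean combination of polynomial inequalities. The function may be discontinuous or unbounded. This includes piecewise rational functions and, by inversion, such functions of independent Pareto variables with rational indices.
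- *Analytic type.* $S=\Phi(\psi_1,\dots,\psi_p)$, where each $\psi_i$ is real analytic near the cube and $\Phi:\mathbb R^p\to\mathbb R$ is continuous and semialgebraic. This includes minima and maxima of analytic limit-state functions.

Suppose there are $T$ levels whose conditional probabilities are bounded below. Geometrically spaced levels have this property, with $T=O(\log(1/\ell))$. Our main result, Theorem 3.1, says that a pilot run can learn a single density that is a good proposal for every level set. The pilot sees $S$ only through the indicators $I\{S(\mathbf x)\ge\gamma_t\}$.

For semialgebraic $S$ this has three consequences. First, GS with the learned moves imitates GS with independent sampling, at a cost polynomial in $T$ and in the sample size. Second, there is an unbiased estimator of $\ell$ with bounded relative error and expected cost polynomial in $T$. Third, a Boltzmann density with known minimum energy can be approximately integrated and sampled at a cost polylogarithmic in the inverse temperature. For the analytic type each cost acquires a factor $2^{\eta T}$, with $\eta>0$ arbitrary. We know of no earlier efficiency theorem, for a method using only pass/fail evaluations, that covers either class.

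Learning a proposal level by level is the idea of the cross-entropy method (Rubinstein and Kroese 2004). Polynomials that nearly vanish on a sample are used in data analysis (Livni et al. 2013), and Militzer (2023) proposed moves along parabolas through an ensemble. When the defining polynomials are given, semialgebraic volumes can be computed by symbolic-numerical methods (Lairez et al. 2019).

The difficulty in our setting is that a region missed at one level may contain the whole rare event a few levels later. We show that for our proposals this error does not accumulate. The proof combines resolution of singularities, as used for Laplace integrals by Watanabe (2009), with sample compression (Littlestone and Warmuth 1986) and a covering argument in the style of Krylov and Safonov (1981). The algorithm never computes a resolution.

Section 2 recalls GS and gives a polynomial on which its usual moves fail. Section 3 presents the pilot and the main theorem. Section 4 analyzes one level, and Section 5 the passage between levels. Section 6 derives the consequences, and Section 7 discusses limitations.

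## 2 Generalized splitting with the usual moves

Fix levels $-\infty=\gamma_0<\gamma_1<\dots<\gamma_T=\gamma$ and write

$$A_t=\{S\ge\gamma_t\},\qquad \ell_t=\ell(\gamma_t),\qquad f_t=fI_{A_t}/\ell_t .$$

We assume throughout that, for a constant $\varrho\in(0,1)$,

$$\ell_t/\ell_{t-1}\ge\varrho,\qquad t=1,\dots,T. \tag{1}$$

We write $|A|$ for Lebesgue measure, or for cardinality if $A$ is finite. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $d,f,S,\varrho,\eta$, but not on the levels or the requested accuracy.

GS draws points from $f$ and keeps those in $A_1$ as *entrance states*. From each entrance state at level $t$ it runs a Markov chain whose kernel $\kappa_t$ leaves $f_t$ invariant. The number of steps is the splitting factor, and every visited state in $A_{t+1}$ becomes an entrance state for the next level. The estimate $\widehat\ell$ is a fixed multiple of the number of entrance states at level $T$. If $N_t$ is the number of entrance states at level $t$, then for every Borel set $E$

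$$\mathbb E[\text{number of entrance states at level } t \text{ in } E]=\mathbb E[N_t]\int_E f_t . \tag{2}$$

See Botev and L'Ecuyer (2020, Lemma 1). The fixed effort version, FE-GS, makes the same total number of moves at every level and multiplies the success frequencies. It too is unbiased.

The moves used by Botev and Kroese (2012) are the Gibbs sweep and a Hit-and-Run step. The latter draws from $f$ along a uniformly oriented line and rejects points outside $A_t$.

**Proposition 2.1 (A flat valley)** *Let $\mathbf X$ be uniform on $[-\frac14,\frac14]^2$ and let*

$$S(\mathbf x)=-(x_2-x_1-x_1^2)^2-x_1^6 .$$

*Run GS with either of these moves, any levels satisfying (1), and any prescribed splitting factors. If the expected number of generated states is $n$, then $\mathbb P(\widehat\ell>0)\le Cn\,\ell^{1/8}$ for all small $\ell$.*

*Proof* Write $\gamma_t=-s_t^6$ and $s=s_T$. For small $s_t$, the set $A_t$ has area proportional to $s_t^4$ and lies in $\{|x_1|\le s_t,\ |x_2-x_1-x_1^2|\le s_t^3\}$. A Gibbs sweep changes $x_1$ by at most $4s_t^3$. The Hit-and-Run proposal has density at most $C/\|\mathbf y-\mathbf x\|$, so the expected displacement of that move is at most $C|A_t|\le Cs_t^3$.

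Let $t$ be the last level with $s_t\ge\sqrt s$. By (1), $s_t\le C\sqrt s$. The sum of the displacements of $x_1$ over all moves from level $t$ onward has expectation at most $Cns^{3/2}$. It therefore exceeds $s$ with probability at most $Cn\sqrt s$. If it does not, then $\widehat\ell>0$ requires an entrance state at level $t$ with $|x_1|\le2s$. By (2) this has probability at most $Cns/s_t\le Cn\sqrt s$. Finally, $\ell$ is proportional to $s^4$. □

## 3 Learning the moves by interpolation

A useful move must follow thin curved sets. We pass algebraic hypersurfaces through points already found and propose new points near them, at all scales.

Fix a degree $D\ge1$ and an integer $\Lambda\ge2$, and put $\omega=2^{-\Lambda}$. Let $\mathcal V_j$ be the space of real polynomials of degree at most $D$ in $x_1,\dots,x_j$, and let $m_j$ be its dimension. A finite set $Y\subset[0,1]^d$ of *nodes* is in *general position* if, for each $j$, any $m_j$ or fewer of its points impose independent conditions on $\mathcal V_j$. All our samples have densities, so they are in general position almost surely.

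Any $m_j-1$ nodes then determine, up to scale, one nonzero polynomial in $\mathcal V_j$ that vanishes at them. Let $\mathcal P_j(Y)$ consist of all these polynomials together with the polynomial $x_j$.

**Algorithm 3.1 (Sampling from the interpolation proposal $q_Y$)** For $j=1,\dots,d$, execute the following steps.

1. *Roots.* List the complex roots of the nonconstant polynomials $P(X_1,\dots,X_{j-1},\cdot)$, $P\in\mathcal P_j(Y)$. Choose an entry $z$ of the list uniformly.
2. *Perturbation.* Set $X_j=\operatorname{Re}z+U$, where $U$ has density proportional to $1/(\omega+|u|)$ on $[-1,1]$.

The density $q_Y$ is a product of finite mixtures and can be evaluated exactly. Points outside the cube will receive weight zero.

For $P\in\mathcal V_j$, let $\xi_j(P,\mathbf x)$ be the distance from $x_j$ to the nearest complex root of $P(x_1,\dots,x_{j-1},\cdot)$. We set it to $\infty$ if this polynomial is constant. Define the *gap*

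$$G_Y(\mathbf x)=\prod_{j=1}^d\Big(\omega+\min_{P\in\mathcal P_j(Y)}\xi_j(P,\mathbf x)\Big). \tag{3}$$

Adding nodes can only decrease the gap. On the cube each minimum is at most 1, because $x_j\in\mathcal P_j(Y)$. Hence

$$\frac{\big[2\Lambda D(1+|Y|)^{m_d}\big]^{-d}}{G_Y(\mathbf x)}\le q_Y(\mathbf x)\le\omega^{-d},\qquad \mathbf x\in[0,1]^d. \tag{4}$$

**Algorithm 3.2 (Pilot)** Given the levels and integers $D,\Lambda,b,J,N$, partition the cube into a grid of $B=b^d$ equal cells. Put $M=\Lambda^{d+2}$ and $q_0=f$. For $t=1,\dots,T$, execute Steps 1–3.

1. *Initialization.* Give every cell $Q$ an empty node set $Y_Q$.
2. *Selection of nodes.* For $i=0,\dots,J$:
   - (a) Make $2^iM$ independent *attempts*. An attempt draws $N$ points from $q_{t-1}$ and returns one of them with probability proportional to its weight $fI_{A_t}/q_{t-1}$. It returns nothing if all weights are zero.
   - (b) In each cell $Q$, add to $Y_Q$ the $6M$ returned points in $Q$ with the largest current gap $G_{Y_Q}$, or all of them if there are fewer.
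3. *Updating.* Set $q_t=B^{-1}\sum_Q q_{Y_Q}$.
4. *Output.* After the last level, deliver $q=(T+1)^{-1}\sum_{t=0}^Tq_t$.

For semialgebraic $S$ we shall take $b=1$. For any measurable $S$ the output satisfies $f/q\le T+1$.

We count as one operation an arithmetic step, a comparison, an exponential or logarithm, a uniform variate, a draw from or evaluation of $f$, and a test of $S(\mathbf x)\ge\gamma_t$. We do the same for finding the roots of a univariate polynomial of degree at most $D$, which is a constant.

**Theorem 3.1 (One proposal for all levels)** *Let $f$ be bounded above and away from zero on $[0,1]^d$. Let $S$ be semialgebraic and $\eta=0$, or let $S$ be of analytic type and $0<\eta\le1$. There is a constant $C=C(d,f,S,\varrho,\eta)$ with the following property. For levels satisfying (1) and $0<\delta\le\frac12$, put*

$$W=2^{\eta T}\big(T+\log_2(1/\delta)\big)^C .$$

*The parameters of Algorithm 3.2 can be chosen, as functions of $T$, $\delta$ and finitely many constants of the problem, so that:*

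*(i) the algorithm uses at most $W\delta^{-2}$ operations, and $q$ can be sampled and evaluated in at most $W$ operations;*

*(ii) with probability at least $1-(\delta\varrho^T)^2$, its output satisfies*

$$\mathbb P_f\Big(\frac{f(\mathbf X)}{q(\mathbf X)}>W\ell(\gamma')\ \Big|\ S(\mathbf X)\ge\gamma'\Big)\le\delta\qquad\text{for all }\gamma'\le\gamma_T. \tag{5}$$

**Remark 3.1 (Dependence on $S$)** The constant cannot depend only on the number and degrees of the polynomials defining $S$. For uniform $f$, raise $S$ to at least $\gamma$ on one cell, chosen at random, of a grid whose cells have volume about $3\ell$. This at least doubles $\ell$, and finding the cell takes of the order of $1/\ell$ evaluations. The theorem concerns the usual rare-event limit, in which $S$ is fixed and the level rises.

## 4 Learning one level set

We show that a few nodes make the gap comparable to the volume of the level set, at most of the points that an attempt can return. Two analytic estimates are needed first.

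**Lemma 4.1 (Distance to a root)** *If $P\in\mathcal V_j$, $P(\mathbf x)\ne0$ and $\xi=\xi_j(P,\mathbf x)$, then*

$$\frac1{2\xi}\le\max_{1\le n\le D}\Big|\frac{\partial_j^nP(\mathbf x)}{n!\,P(\mathbf x)}\Big|^{1/n}\le\frac D\xi .$$

*Proof* The case $\xi=\infty$ is trivial. Let $e_n$ be the $n$-th quotient. Factoring the polynomial gives $|e_n|\le\binom Dn\xi^{-n}$. Evaluating its Taylor expansion at the nearest root gives $\sum_n|e_n|\xi^n\ge1$, so $|e_n|\xi^n\ge2^{-n}$ for some $n$. □

The next lemma is a Remez-type inequality; compare Brudnyi (1999). Its proof uses two published facts.

- *Uniform finiteness.* The fibers of a projection of a bounded subanalytic set have a uniformly bounded number of connected components (Bierstone and Milman 1988).
- *Cartwright's theorem.* If $g(z)=\sum g_nz^n$ is holomorphic and takes each value at most $p$ times in $|z|<8$, then $|g|\le C_p\max_{n\le p}|g_n|$ on $|z|\le4$ (Hayman 1994, Chap. 2).

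**Lemma 4.2 (Small values)** *Let $\varphi$ map $\{\max_i|z_i|<10\}$ holomorphically into $\mathbb C^d$, with Jacobian not identically zero. Let $d\mu=\prod_iu_i^{a_i-1}d\mathbf u$ with integers $a_i\ge1$. There are $C,\alpha>0$, depending on $\varphi$, $\mathbf a$ and $D$, such that*

$$\mu\Big\{\mathbf u\in R:\ |P(\varphi(\mathbf u))|\le v\max_R|P\circ\varphi|\Big\}\le Cv^\alpha\mu(R)$$

*for all nonzero $P\in\mathcal V_d$, all axis-parallel boxes $R\subset[0,1]^d$ and all $v\in(0,1)$.*

*Proof* Consider the functions $g(z)=P(\varphi(\mathbf u+z\mathbf y))$ on $|z|<8$, with $\mathbf u\in[0,1]^d$ and $\mathbf y\in[-1,1]^d$. By uniform finiteness, applied with the coefficients of $P$ normalized, the nonconstant ones take each value at most $p$ times. Here $p$ depends only on $\varphi$ and $D$.

Let $\mathbf u$ maximize $|P\circ\varphi|$ on $R$, and scale $P$ so that $|g(0)|=1$. Suppose $g$ is nonconstant, and divide it by $\max_{n\le p}|g_n|\ge1$. The result is bounded by $C$ on $|z|\le4$ and has modulus at least 1 somewhere on $|z|=1$.

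Divide further by $\prod_i(z-z_i)$, where the $z_i$ are the at most $p$ zeros in $|z|<2$. The quotient is bounded by $C$, has no zeros in $|z|<2$, and has modulus at least $3^{-p}$ somewhere on $|z|=1$. By Harnack's inequality its modulus is at least $c$ on $|z|\le1$. Thus $|g(z)|\ge c\prod_i|z-z_i|$ there, and $\{z\in[0,1]:|g(z)|\le v\}$ has length at most $Cv^{1/p}$. For constant $g$ this set is empty.

Integrating over the segments from $\mathbf u$ to the boundary of $R$ proves the claim for Lebesgue measure. On any box, the density of $\mu$ is at most $\prod_ia_i$ times its average. □

A set has *complexity at most $\chi$* if it is a Boolean combination of sign conditions on at most $\chi$ polynomials of degree at most $\chi$. In the rest of this section constants may also depend on $\chi$.

**Lemma 4.3 (A few polynomials suffice)** *There is $D=D(d,\chi)$ with the following property. For every $A\subset[0,1]^d$ of complexity at most $\chi$ there are families $\mathcal P_j\subset\mathcal V_j\setminus\{0\}$, with $x_j\in\mathcal P_j$ and at most $C\Lambda^{d-1}$ members in all, whose gap (3) is at most $4^d(|A|+\omega)$ at every point of $A$ where no member vanishes.*

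*Proof* Let $\mathcal P_d$ consist of $x_d$ and the product of the nonzero polynomials describing $A$. This product vanishes on the boundary of $A$. Write $\mathbf x=(\mathbf x',x_d)$, and let $l(\mathbf x')$ be the length of the longest interval in the fiber of $A$ above $\mathbf x'$. At the points in question, the last factor of (3) is at most $\omega+l(\mathbf x')$. This settles the case $d=1$.

For $d>1$, put $A_i'=\{\mathbf x':l(\mathbf x')>2^{-i-1}\}$ for $0\le i<\Lambda$. By the Tarski–Seidenberg theorem, the complexity of these sets is bounded in terms of $d$ and $\chi$. Also $|A_i'|\le2^{i+1}|A|$. Apply the induction hypothesis to each $A_i'$ and take the unions of the resulting families.

If $2^{-i-1}<l(\mathbf x')\le2^{-i}$ with $i<\Lambda$, the gap is at most

$$4^{d-1}(2^{i+1}|A|+\omega)\,2^{1-i}\le4^d(|A|+\omega).$$

If $l(\mathbf x')\le\omega$, it is at most $2^d\omega$. □

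The algorithm does not know these polynomials. The next lemma shows that polynomials through sample points do almost as well.

**Lemma 4.4 (Compression)** *With $A$ and $D$ as in Lemma 4.3, there is a set $E_0$ with $|E_0|\le\omega^{d+3}$ such that the following holds. Every finite $Z\subset A\setminus E_0$ in general position has a subset $Y$ with $|Y|\le C\Lambda^d$ and*

$$G_Y(\mathbf x)\le(16m_dD)^d(|A|+\omega)\qquad\text{for all }\mathbf x\in Z\setminus Y. \tag{6}$$

*Proof* Scale each polynomial of Lemma 4.3 to have maximum modulus 1 on the cube. Let $E_0$ be the set where one of them has modulus at most $2^{-C\Lambda}$. For large enough $C$, Lemma 4.2 with the identity map gives $|E_0|\le\omega^{d+3}$.

For each $j$ and $P\in\mathcal P_j$, divide $Z$ into $O(\Lambda)$ classes according to $\lfloor\log_2|P|\rfloor$. If a class has fewer than $m_j$ points, put all of them in $Y$. Otherwise put in $Y$ the points $\mathbf z_1,\dots,\mathbf z_{m_j}$ of the class that maximize the absolute interpolation determinant for $\mathcal V_j$. Then $|Y|\le C\Lambda^d$.

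The Lagrange polynomials $L_i$ of these points belong, up to scale, to $\mathcal P_j(Y)$. By Cramer's rule and general position, $0<|L_i(\mathbf x)|\le1$ at every other point $\mathbf x$ of the class. Suppose that $\xi=\xi_j(P,\mathbf x)$ is finite. By Lemma 4.1 there is $n\ge1$ with

$$|\partial_j^nP(\mathbf x)|/n!\ge|P(\mathbf x)|(2\xi)^{-n}.$$

Now $P=\sum_iP(\mathbf z_i)L_i$ and $|P(\mathbf z_i)|\le2|P(\mathbf x)|$. Hence for some $i$,

$$\frac{|\partial_j^nL_i(\mathbf x)|}{n!}\ge\frac{(2\xi)^{-n}}{2m_j}\ge|L_i(\mathbf x)|\,(4m_j\xi)^{-n}.$$

Lemma 4.1 gives $\xi_j(L_i,\mathbf x)\le4m_jD\,\xi$. So each factor of $G_Y(\mathbf x)$ is at most $4m_dD$ times the corresponding factor in Lemma 4.3. □

**Lemma 4.5 (Selection of nodes)** *Suppose that $A_t\cap Q\subset A$, where $A$ and $D$ are as in Lemma 4.3, and let $\tau$ be at least the right side of (6). Let $\Lambda$ be sufficiently large, $J<\Lambda$ and $N\le2^\Lambda$. Given $q_{t-1}$, let $\nu$ be the subprobability law of the point returned by an attempt. Then, with conditional probability at least $1-2\Lambda2^{-\Lambda}$, Step 2 of Algorithm 3.2 ends with*

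$$\nu\{\mathbf x\in Q:G_{Y_Q}(\mathbf x)>\tau\}\le2^{-J}.$$

*Proof* The density of $\nu$ is at most $Nq_{t-1}\le\omega^{-d-1}$, so $\nu(E_0)\le\omega^2$. Let $F_i$ be the set $\{\mathbf x\in Q:G_{Y_Q}(\mathbf x)>\tau\}$ just before stage $i$. We prove inductively that $\nu(F_i)\le2^{-i}$. This is trivial for $i=0$.

Condition on the earlier stages and assume the bound for $F_i$. The number of points returned in $F_i$ at stage $i$ is binomial with mean at most $M$. By Chernoff's bound it exceeds $6M$ with probability at most $2^{-6M}$. Otherwise all these points become nodes.

Divide the attempts into $\Lambda$ groups of size $n=2^i\Lambda^{d+1}$. For one group, let $Z$ be the set of its returned points in $F_i$, and put

$$p=\nu\{\mathbf x\in F_i:G_Z(\mathbf x)>\tau\}.$$

Add one independent attempt to the group. By Lemma 4.4, at most $C\Lambda^d$ of the returned points in $F_i\setminus E_0$ have gap above $\tau$ with respect to the other such points. By exchangeability,

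$$\mathbb E\,p\le\frac{C\Lambda^d}{n+1}+\omega^2\le2^{-i-2}.$$

Thus $p\le2^{-i-1}$ with probability at least $\frac12$. The groups are independent, so some group achieves this except with probability $2^{-\Lambda}$. Adding nodes decreases the gap, and hence $\nu(F_{i+1})\le2^{-i-1}$. Summing the failure probabilities over the stages completes the proof. □

## 5 Passing from level to level

Lemma 4.5 says nothing about the parts of $A_t$ that $q_{t-1}$ fails to reach. Their relative mass could grow by a constant factor at each level. We show that the new proposal extrapolates into them by enough to cancel this growth.

### 5.1 Monomial charts

Let $\gamma^*$ be the essential supremum of $S$. If $\mathbb P(S(\mathbf X)=\gamma^*)>0$, then $\ell_T$ is bounded below and (5) follows from $f/q\le T+1$. We may therefore assume that $S<\gamma^*$ almost everywhere. Put

$$h=\frac{(\gamma^*-S)_+}{1+(\gamma^*-S)_+}\ \text{ if }\gamma^*<\infty,\qquad h=\frac12-\frac{S}{2(1+|S|)}\ \text{ if }\gamma^*=\infty .$$

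Then $A_t=\{h\le s_t\}$ with $1=s_0>\dots>s_T>0$. The function $h$ is bounded, subanalytic, positive almost everywhere, and of the same type as $S$.

**Lemma 5.1 (Charts)** *There are finitely many maps $\varphi$ as in Lemma 4.2, each with integer vectors $\mathbf a\ge\mathbf1$ and $\mathbf k\ge\mathbf0$ and the measure $d\mu=\mathbf u^{\mathbf a-\mathbf1}d\mathbf u$ on $[0,1]^d$, and there is $C_0\ge1$, such that the following holds. Each $\varphi$ maps $[0,1]^d$ into the cube,*

$$C_0^{-1}\mathbf u^{\mathbf k}\le h(\varphi(\mathbf u))\le C_0\mathbf u^{\mathbf k}\quad\text{for almost every }\mathbf u,$$

*and for every Borel subset $E$ of the cube,*

$$c|E|\le\sum_\varphi\mu(\varphi^{-1}E)\le C|E| . \tag{7}$$

*Proof* We use two standard theorems.

- *Uniformization.* A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map (Bierstone and Milman 1988, Theorem 0.1).
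- *Resolution.* Near any point, a nonzero real analytic function can be pulled back by a proper surjective analytic map from a manifold of the same dimension, so that the pullback and the Jacobian of the map are both locally monomials times nonvanishing factors (Hironaka 1964; Watanabe 2009, Theorem 2.3).

Take an open subanalytic set of full measure on which $h$ is continuous. Uniformize the closure of the graph of $h$ over this set by a map $(\varphi,g)$. Discard the components of the manifold on which $\varphi$ has rank below $d$ everywhere; their images are null. On the remaining components, $g=h\circ\varphi>0$ almost everywhere.

Apply resolution locally to the product of $g$ and the Jacobian of $\varphi$. An analytic factor of a monomial is a monomial times a nonvanishing function. So, locally, both $g$ and the Jacobian of the composed map have this form. By compactness, finitely many small coordinate cubes suffice. Rescaling them and splitting them into orthants gives the charts.

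The charts cover almost every point of the cube. By uniform finiteness they cover almost every point a bounded number of times. The change of variables formula gives (7). □

Let $\lambda$ be the least ratio $a_i/k_i$ over all charts and all $i$ with $k_i>0$. Such indices exist because the essential infimum of $h$ is zero. Under normalized $\mu$, the variables $-\ln u_i$ are independent exponentials with rates $a_i$. The tail of their weighted sum gives, for some integer $0\le m<d$,

$$c\,s^\lambda(1+\ln\tfrac1s)^m\le\mathbb P(h(\mathbf X)\le s)\le C\,s^\lambda(1+\ln\tfrac1s)^m,\qquad0<s\le1. \tag{8}$$

By (8), condition (1) implies $s_t\ge c\,s_{t-1}$, and hence $\ln(1/s_T)\le CT$. It also follows that the *geometric levels* $\gamma_t=\gamma^*-2^{-t}$ (or $\gamma_t=2^t$ if $\gamma^*=\infty$), stopped at $\gamma$, satisfy (1) with $T=O(\log(1/\ell))$ as $\ell\to0$.

Let $a^*$ be the largest value of $\sum_ia_i$ over the charts. A *corner box* is a box $R=\prod_i[0,r_i]$ in one chart, with each $r_i\in\{1,\frac12,\frac14,\dots\}$. Fix a small $\theta>0$ and put $\sigma=2^{-a^*}C_0^{-\lambda}$. Let $\mathcal B_t$ be the family of corner boxes with

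$$C_0\mathbf r^{\mathbf k}\le s_t,\qquad \mu(R)\ge\theta(\mathbf r^{\mathbf k})^\lambda,\qquad \mu(R)\ge\sigma\theta s_t^\lambda . \tag{9}$$

The first condition ensures that $\varphi$ maps almost all of $R$ into $A_t$. The next lemma says that a box that matters at one level comes from a box that mattered at the previous one.

**Lemma 5.2 (Ancestors)** *There is $C_1$ such that, for all sufficiently small $\theta$ and all $t\ge1$, every $R\in\mathcal B_t$ lies in some $R^+\in\mathcal B_{t-1}$ with $\mu(R^+)\le C_1\mu(R)$.*

*Proof* If $\mu(R)\ge\sigma\theta s_{t-1}^\lambda$, take $R^+=R$. Otherwise double sides shorter than 1, one at a time, until this inequality first holds. For small $\theta$ it holds for the whole cube, so the process stops, at a box $R^+$ with

$$\mu(R^+)\le2^{a^*}\sigma\theta s_{t-1}^\lambda=\theta(s_{t-1}/C_0)^\lambda .$$

Doubling side $i$ multiplies $\mu(R)/(\mathbf r^{\mathbf k})^\lambda$ by $2^{a_i-\lambda k_i}\ge1$, so $R^+$ satisfies the second condition in (9). Together with the displayed bound, this gives the first condition at level $t-1$. Finally, $\mu(R^+)/\mu(R)\le2^{a^*}(s_{t-1}/s_t)^\lambda$, which is bounded. □

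### 5.2 Extrapolation

Given node sets $Y_Q$, let $G(\mathbf x)=G_{Y_Q}(\mathbf x)$ for the cell $Q$ containing $\mathbf x$. Let $G_*=\min_QG_{Y_Q}$, so that $G_*\le G$.

**Lemma 5.3 (Raising the threshold shrinks the uncovered set)** *Fix $D$ and $\zeta\in(0,1)$. There are constants $c,C$ such that the following holds whenever all $|Y_Q|\le6\Lambda^{d+3}$. Let $R$ be a corner box, let $\tau>0$, and put $E=\{\mathbf u\in R:G(\varphi(\mathbf u))>\tau\}$. If $\mu(E)\le c\,b^{-a^*}\mu(R)$, then*

$$\mu\{\mathbf u\in R:G_*(\varphi(\mathbf u))>\Lambda^C\tau\}\le\zeta\,\mu(E).$$

*Proof* Put $K=2^{a^*}$. Subdivide $R$ repeatedly by halving all sides. Each child has at least $1/K$ of the $\mu$-measure of its parent. Select the maximal descendants $R'$ with $\mu(E\cap R')>\mu(R')/(2K)$. For small $c$, the box $R$ itself is not selected. The selected boxes cover almost all of $E$, by martingale convergence, and they satisfy

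$$\mu(E\cap R')\le\tfrac12\mu(R'),\qquad\sum_{R'}\mu(R')\le2K\mu(E). \tag{10}$$

If a selected box has generation $n$, then $2^{-na^*}\le2Kc\,b^{-a^*}$. For small $c$, its image under the Lipschitz map $\varphi$ has diameter less than $1/b$ and so meets at most $2^d$ cells.

Fix $R'$. Consider the polynomials in $\mathcal P_j(Y_Q)$, for these cells and all $j$, together with their nonzero derivatives in $x_j$. There are at most $\Lambda^C$ of them. Remove from $R'$ the points at which one of them, composed with $\varphi$, has modulus at most $v$ times its maximum on $R'$. By Lemma 4.2 we can take $v=\Lambda^{-C}$ so that the removed set has measure at most $\zeta\mu(R')/(2K)$. By (10), some remaining point $\mathbf u_0$ lies outside $E$.

Between any two remaining points, the modulus of each of these polynomials changes by a factor of at most $1/v$. By Lemma 4.1, each root distance changes by a factor of at most $2D/v^2$. Let $Q$ be the cell containing $\varphi(\mathbf u_0)$. At every remaining point $\mathbf u$,

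$$G_*(\varphi(\mathbf u))\le G_{Y_Q}(\varphi(\mathbf u))\le(2D/v^2)^d\,\tau\le\Lambda^C\tau .$$

Outside $E$ we have $G_*\circ\varphi\le\tau$. So, up to a null set, the set in the statement lies in the union of the removed sets. By (10) this union has measure at most $\zeta\mu(E)$. □

### 5.3 Proof of Theorem 3.1

*Choice of $b$ and $D$.* Put $b=\lceil2^{\eta T/(3d+2a^*)}\rceil$. We claim that every $A_t\cap Q$ lies in a set of volume at most $C\ell_t$ whose complexity is at most a constant $\chi$.

In the semialgebraic case take $A_t$ itself. In the analytic case, replace each $\psi_i$ on $Q$ by its Taylor polynomial of degree $r$. This gives a semialgebraic function $\tilde h$ whose sublevel sets in $Q$ have complexity bounded in terms of $r$. A continuous semialgebraic function is Hölder continuous on compact sets, with some exponent $\iota>0$ (Łojasiewicz's inequality). So for large $b$ we have $|\tilde h-h|\le C_rb^{-\iota(r+1)}$ on $Q$, with $\iota$ independent of $r$.

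Since $s_T\ge e^{-CT}$, a fixed large $r$ makes this error at most $s_T$ for all large $T$. Then

$$A_t\cap Q\subset\{\mathbf x\in Q:\tilde h(\mathbf x)\le2s_t\}\subset\{h\le3s_t\},$$

and (8) proves the claim. For bounded $T$, take the cell itself.

Let $D=D(d,\chi)$. Once $\omega\le\varrho^T$, Lemma 4.5 applies in every cell with a common threshold $\tau_t=C\ell_t$.

*The other parameters.* Put

$$\Lambda=\big\lceil C_\Lambda(T+\log_2(1/\delta))\big\rceil,\qquad\theta=\frac{\delta}{b^{a^*}\Lambda^{d+1}},\qquad J=\big\lceil\log_2(B\Lambda^{d+1}\theta^{-2})\big\rceil .$$

Take $\zeta=1/(C_1+1)$ in Lemma 5.3. When $J<\Lambda$, every node set has at most $6\Lambda^{d+3}$ points, and (4) gives $q_t\ge1/(B\Lambda^CG_*)$ on the cube. Hence there is an integer $C_2$ such that, with $W_0=B\Lambda^{C_2}$,

$$G_*(\mathbf x)\le\Lambda^C\tau_t\quad\Longrightarrow\quad q_t(\mathbf x)\ge\frac1{W_0\ell_t}, \tag{11}$$

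where $C$ is the constant of Lemma 5.3. Put $N=\Lambda W_0$.

None of the constants so far depends on $C_\Lambda$, which we choose last. We take it so large that $\Lambda$ exceeds the constants met below and

$$J<\Lambda,\qquad N\le2^\Lambda,\qquad\omega\le\varrho^T,\qquad2TB\Lambda2^{-\Lambda}\le(\delta\varrho^T)^2 .$$

The conclusion of Lemma 4.5 then holds for all levels and cells with the probability required in (ii). We work on this event.

*The invariant.* We prove by induction on $t$ that

$$\mu\Big\{\mathbf u\in R:\ q_t(\varphi(\mathbf u))<\frac1{W_0\ell_t}\Big\}\le\theta\mu(R)\qquad\text{for all }R\in\mathcal B_t. \tag{12}$$

For $t=0$ the set is empty, because $q_0=f$ is bounded below.

Let $t\ge1$, $R\in\mathcal B_t$ and $w=fI_{A_t}/q_{t-1}$. By Lemma 5.2 and the induction hypothesis, $q_{t-1}\circ\varphi\ge\varrho/(W_0\ell_t)$ on $R$ outside a set of measure at most $C_1\theta\mu(R)$. Where this bound holds, $w\le N\ell_t$. At any $\mathbf x\in A_t$ with $w(\mathbf x)\le N\ell_t$, Jensen's inequality bounds the density of $\nu$ from below:

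$$Nq_{t-1}(\mathbf x)\,\mathbb E\frac{w(\mathbf x)}{w(\mathbf x)+\sum_{i=2}^Nw(\mathbf X_i)}\ \ge\ \frac{Nf(\mathbf x)}{w(\mathbf x)+(N-1)\ell_t}\ \ge\ \frac{f(\mathbf x)}{2\ell_t}. \tag{13}$$

By Lemma 4.5, $\nu\{G>\tau_t\}\le B2^{-J}$. Let $E=\{\mathbf u\in R:G(\varphi(\mathbf u))>\tau_t\}$. Using (13) and (7), and then (8), (9) and the choice of $J$, we obtain

$$\mu(E)\le C_1\theta\mu(R)+C\ell_tB2^{-J}\le(C_1+1)\theta\mu(R).$$

By the choice of $\theta$, Lemma 5.3 applies. It reduces this bound by the factor $\zeta$, and (11) gives (12). In particular, neither $W_0$ nor $\theta$ deteriorates with $t$.

*Coverage.* Write $\{S\ge\gamma'\}=\{h\le s\}$, where $s\ge s_T$. Let $C_3=C_0^2\max2^{\sum_ik_i}\ge2$, the maximum being over the charts. If $s>1/C_3$, then $\ell(\gamma')\ge c$, and (5) follows from $f/q\le T+1$. Otherwise let $t<T$ be the last index with $s_t\ge C_3s$. Then $s_t\le Cs$, so (8) gives $s_t^\lambda\le C\ell_t\le C\ell(\gamma')$.

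For almost every $\mathbf u$ with $h(\varphi(\mathbf u))\le s$, the smallest corner box $R$ containing $\mathbf u$ satisfies $C_0\mathbf r^{\mathbf k}\le C_3s\le s_t$. If also $\mu(R)\ge\theta s_t^\lambda$, then $R\in\mathcal B_t$.

At most $C(1+i)^d$ corner boxes have measure at least $2^{-i}$. Therefore the corner boxes with $\mu(R)<\theta s_t^\lambda$ have total measure at most $C\Lambda^d\theta s_t^\lambda$. For the same reason $\mathcal B_t$ has at most $C\Lambda^d$ members, and by (7) each has measure at most $C\ell_t$. From (12) and (7),

$$\mathbb P_f\Big(h(\mathbf X)\le s,\ q_t(\mathbf X)<\frac1{W_0\ell_t}\Big)\le C\Lambda^d\theta\,\ell(\gamma')\le\delta\,\ell(\gamma').$$

At all other points of $\{h\le s\}$ we have $f/q\le C(T+1)W_0\,\ell(\gamma')\le W\ell(\gamma')$. This proves (ii).

*Cost.* Sampling or evaluating $q_t$ takes at most $B\Lambda^C$ operations. The pilot makes at most $T2^{J+1}MN$ draws. Its cost is thus at most $b^{3d+2a^*}\Lambda^C\delta^{-2}$, and (i) follows from the choice of $b$. □

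## 6 Splitting, estimation and sampling

In this section $f$, $S$ and $\eta$ are as in Theorem 3.1, and the levels satisfy (1). A fixed power of $2^{\eta T}$ is absorbed by applying that theorem with a smaller $\eta$.

### 6.1 Generalized splitting with the learned moves

We turn $q$ into a Markov kernel by iterated importance resampling (Andrieu et al. 2010).

**Algorithm 6.1 (A move from $\mathbf x\in A_t$)**

1. *Proposals.* Draw $n=\lceil W/\delta\rceil$ independent points from $q$.
2. *Selection.* Return one of these points or $\mathbf x$, with probability proportional to $w=fI_{A_t}/q$.

This kernel is reversible with respect to $f_t$. Indeed, the joint density of starting at $\mathbf x\sim f_t$, proposing $\mathbf y_1,\dots,\mathbf y_n$ and selecting $\mathbf y_1$ is symmetric in $\mathbf x$ and $\mathbf y_1$. Hence GS and FE-GS, run with fresh randomness, are unbiased whatever the pilot returns.

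Call a run *ideal* if each move at level $t$ is replaced by an independent draw from $f_t$.

**Proposition 6.1 (GS imitates its ideal version)** *Suppose that (5) holds. Run GS, with any splitting factors, or FE-GS, using Algorithm 6.1. If the ideal run generates $\bar n$ states on average, then the total variation distance between the two runs is at most $5\delta\bar n$.*

*Consequently, for $0<\varepsilon<1$, FE-GS estimates $\ell$ within a factor $1\pm\varepsilon$ with probability at least $\frac34$ in at most $2^{\eta T}(2T/\varepsilon)^C$ operations, including the pilot.*

*Proof* Let $A_t^\circ=\{\mathbf x\in A_t:w(\mathbf x)\le W\ell_t\}$. By (5) it has $f_t$-probability at least $1-\delta$. For $\mathbf x,\mathbf y\in A_t^\circ$, the calculation in (13) gives

$$\kappa_t(\mathbf y\mid\mathbf x)\ge\frac{n}{n+2W}f_t(\mathbf y)\ge(1-2\delta)f_t(\mathbf y).$$

So a move from $A_t^\circ$ can be coupled with an independent draw from $f_t$, with failure probability at most $3\delta$. That draw falls in $A_t\setminus A_t^\circ$ or $A_{t+1}\setminus A_{t+1}^\circ$ with probability at most $2\delta$. The same bound holds for the initial draws from $f$. Until one of these events occurs, the two runs agree and every move starts in the appropriate set $A_t^\circ$. Summing over the states of the ideal run proves the first claim.

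Now give FE-GS the effort $n_0=\lceil20T/(\varrho\varepsilon^2)\rceil$ per level. Its ideal estimate is a product of independent binomial frequencies, with relative variance at most $e^{T/(\varrho n_0)}-1\le\varepsilon^2/10$. Take $\delta=1/(50n_0T)$. By Chebyshev's inequality, the total failure probability is at most $\frac1{10}+\frac1{10}+\delta^2<\frac14$. The cost bound follows from Theorem 3.1(i). □

### 6.2 An unbiased estimator with bounded relative error

Proposition 6.1 controls probabilities of error. It does not bound the variance, to which the mass $\delta$ omitted in (5) can contribute heavily. Randomizing $\delta$, as in Rhee and Glynn (2015), gives an estimator whose variance is controlled as well.

**Proposition 6.2 (Logarithmic efficiency)** *For $0<\varepsilon<1$ there is an unbiased estimator $\widehat\ell$, using $S$ only through the tests $S(\mathbf x)\ge\gamma_t$, with $\operatorname{Var}(\widehat\ell\,)\le\varepsilon^2\ell^2$ and expected cost at most $\varepsilon^{-2}2^{\eta T}(2T)^C$.*

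*With geometric levels and $\ell\to0$, the cost is $\varepsilon^{-2}(\log(1/\ell))^{O(1)}$ for semialgebraic $S$. For $S$ of analytic type it can be made $O(\varepsilon^{-2}\ell^{-\eta})$ for any given $\eta>0$.*

*Proof* Put $j^*=\lceil T\log_2(1/\varrho)\rceil$ and $\delta_j=2^{-j}$, so that $\delta_{j^*}\le\ell$. Let $W\ge T+1$ be an integer at least as large as the quantity in Theorem 3.1 for $\delta_{j^*}$.

For each $1\le j\le j^*$ we define an estimator $M_j$. It starts with a pilot of accuracy $\delta_j$, and forms averages of $4^jW$ independent values of $w=fI_{A_T}/q$ under $q$.

For $j<j^*$, split such an average according to whether $w\le W\ell$. If (5) holds, the first part has mean in $[(1-\delta_j)\ell,\ell]$ and variance at most $\delta_j^2\ell^2$. The second part has mean at most $\delta_j\ell$. By the inequalities of Chebyshev and Markov, the average is within $12\delta_j\ell$ of $\ell$ with probability at least $\frac79$.

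Let $M_j$ be the median of $O(T)$ independent averages, truncated at 1. It is within $12\delta_j\ell$ of $\ell$ except with probability $2(\delta_j\varrho^T)^2$, including failure of the pilot. Thus

$$\mathbb E(M_j-\ell)^2\le C4^{-j}\ell^2 . \tag{14}$$

Let $M_{j^*}$ be a single average. It is unbiased for every output of the pilot. Since $w\le T+1$,

$$\mathbb E\,w^2\le W\ell^2+(T+1)\delta_{j^*}\ell+(T+1)\ell\,(\delta_{j^*}\varrho^T)^2\le3W\ell^2,$$

so (14) holds for $j^*$ too.

Draw an independent index $K\le j^*$ with $\mathbb P(K\ge j)=4^{1-j}$. Compute only $M_1,\dots,M_K$, and form

$$M_1+\sum_{j=2}^K4^{j-1}(M_j-M_{j-1}).$$

Its expectation telescopes to $\mathbb EM_{j^*}=\ell$. By (14) and the triangle inequality, its $L^2$ norm is at most $Cj^*\ell$. Computing $M_j$ costs at most $C4^jTW^2$, so the expected cost is at most $CT^2W^2$. Average $\lceil CT^2\varepsilon^{-2}\rceil$ independent copies. □

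### 6.3 Boltzmann densities

The next result covers the Rosenbrock integral of Botev and Kroese (2012), as well as potentials with degenerate or non-isolated minima.

**Proposition 6.3 (Low temperatures)** *Let $V\ge0$ be semialgebraic (with $\eta=0$) or of analytic type (with $\eta>0$), with essential infimum zero. Let $\beta\ge2$, $0<\varepsilon\le\frac12$ and $\mathcal Z=\mathbb E_f\,e^{-\beta V(\mathbf X)}$. In at most $\varepsilon^{-2}\beta^\eta(\log_2(\beta/\varepsilon))^C$ operations and evaluations of $V$, one can*

*(i) estimate $\mathcal Z$ without bias, and within a factor $1\pm\varepsilon$ with probability at least $\frac34$;*

*(ii) draw a point whose law is within $\varepsilon$ of $fe^{-\beta V}/\mathcal Z$ in total variation.*

*Proof* Take $S=-V$, $\gamma_t=-2^{-t}$ for $t\ge1$, and $T=\lceil\log_2\beta\rceil$. Condition (1) holds by (8), or trivially if $\mathbb P(V(\mathbf X)=0)>0$.

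For $t<T$, the function $e^{-\beta V}$ is at most $e^{-\beta2^{-t-1}}$ on $A_t\setminus A_{t+1}$, and

$$\ell_t\,e^{-\beta2^{-t-1}}\le\varrho^{-1}\ell_{t+1}\,e^{-\beta2^{-t-1}}\le\mathcal Z/\varrho .$$

On $A_T$ it is at most 1, and $\ell_T\le e\mathcal Z$. Apply (5) at each level. It follows that the weight $e^{-\beta V}f/q$ is at most $CW\mathcal Z$ outside a set of Boltzmann probability at most $CT\delta$.

Take $\delta=c\varepsilon/T$ and draw $\lceil CW\varepsilon^{-2}\rceil$ points from $q$. Their average weight gives (i), by the inequalities of Chebyshev and Markov as above. Selecting one of them in proportion to its weight gives (ii), by the calculation in (13). □

## 7 Conclusions and suggestions for future work

In fixed dimension, the geometry of a fixed semialgebraic importance function is no obstacle to efficient splitting. The usual moves can fail by a power of $1/\ell$, whereas moves learned by interpolation have polylogarithmic cost. Two facts account for this. Every region that matters at one level descends from a region that mattered at the previous one (Lemma 5.2). In addition, a polynomial fit extrapolates far enough to repair the losses made at each level (Lemma 5.3).

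These are asymptotic complexity results, and we report no numerical experiments. The degree $D$ comes from quantifier elimination, and the proposal uses all interpolating subsets of the nodes. The exponent of the logarithm is therefore large, and we give no rule for finding the tuning constants from data.

Three questions remain open. The first is whether a short list of fitted polynomials can give an exponent that depends only on $d$, and a practical algorithm. The second is whether the cost for the analytic type can also be made polylogarithmic. The third is whether the result extends to functions definable with the unrestricted exponential, for which the monomial charts of Lemma 5.1 are not available.
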